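# Diminishing Returns for Sums of Exponentials and Global Convergence of Proximal Gradient Descent for Generalised FRI

Claude

*Autonomous unpublished manuscript*

***Abstract*—The implicit generalised finite rate of innovation (genFRI) problem fits linear measurements of a stream of $K$ Diracs under a Toeplitz rank constraint. For a general forward matrix, proximal gradient descent (PGD) on this problem has local guarantees only. We ask whether a larger rank budget, independent of the bandwidth, makes these guarantees global. The answer is positive. For every restricted condition number $\kappa$, a budget of order $\kappa^2(K+\log\kappa)$ makes PGD approach or beat the best $K$-Dirac fit at a linear rate, from any starting point. No assumption is made on the separation or the amplitudes of the Diracs. A budget of $K(\kappa-1)^2/4$ is necessary, even for noiseless data. The main ingredient is a law of diminishing returns for sums of exponentials: for any signal of any length, $m$ exponentials capture at most $1+O((k+\log m)/m)$ times the energy captured by $m-k$ of them, as long as $k$ is at most a fixed fraction of $m$. This order is optimal for $k\geq\log m$.**

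## I. Introduction

A stream of $K$ Diracs is not bandlimited, yet finitely many samples determine it. This observation is the starting point of *finite rate of innovation (FRI)* sampling [1]. It rests on an algebraic fact: the Fourier coefficients of the stream form a sum of $K$ exponentials, so the Toeplitz matrices built from them have rank at most $K$.

Pan *et al.* [2] extended FRI to arbitrary linear measurements. Simeoni *et al.* [3] then recast this *generalised FRI (genFRI)* problem as least squares under a Toeplitz rank constraint, and proposed to solve it by *proximal gradient descent (PGD)*. They studied both exact PGD and a fast variant based on Cadzow denoising. Their results concern local minima and fixed points, and do not say how good these are.

The available global results require more of the measurements. Blumensath [4] proved that PGD succeeds on any union of subspaces when the *restricted condition number* $\kappa$ of the forward matrix is below $3/2$. Extensions to other projections keep a near-isometry assumption [5]. The fast Hankel methods of [6], [7] are designed for randomly observed coefficients, and the analyses of descent over the Dirac locations in [8], [9] are local. Ostrovskii [10] dispenses with separation, but treats denoising by adaptive filtering, whose output need not have low rank.

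For sparse vectors and unstructured low-rank matrices, there is a known way to handle any $\kappa$. Jain *et al.* [11] showed that it suffices to raise the sparsity or the rank by a factor of order $\kappa^2$. Liu and Barber [12] showed that this order is sharp for hard thresholding. These results rely on sorting orthogonal components. For instance, the singular values of any matrix satisfy

$$\sum_{j\leq m}\sigma_j^2\;\leq\;\frac{m}{m-k}\sum_{j\leq m-k}\sigma_j^2 . \tag{1}$$

Sums of exponentials have no such components. Let $m$ Diracs merge at one point, with suitably diverging amplitudes. Their Fourier coefficients tend to a discrete Legendre polynomial of degree $m-1$, which is asymptotically orthogonal to the span of any $m-1$ of the exponentials. Dropping any one Dirac and refitting the other amplitudes thus loses *all* the energy. Truncating the singular value decomposition does not help, since it destroys the Toeplitz structure. The Adamyan–Arov–Krein theorem [13] preserves the structure, but concerns infinite matrices in the operator norm.

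In this paper, we ask whether (1) nevertheless holds for sums of exponentials, in the plain Euclidean norm used by the proximal step of [3]. We prove that it does, up to an absolute constant and an additive $\log m$, uniformly in the bandwidth and the nodes. We know of no earlier bound of this kind. We deduce that exact PGD with a rank budget of order $\kappa^2(K+\log\kappa)$ solves genFRI globally, and we show that the order $\kappa^2K$ cannot be improved.

The material is arranged in the following way:

- Section II introduces the feasible sets and their description by rational functions.
- Section III states the law of diminishing returns, and Section IV applies it to PGD.
- Section V gives lower bounds and Section VI concludes.

The longer proofs are in Appendices A to C.

## II. Preliminaries

### A. Sums of Exponentials and the Rank Constraint

We index the $N=2M+1$ Fourier coefficients by $0,\dots,N-1$, which only rescales the amplitudes. For a *node* $w\in\mathbb C$, let $\boldsymbol a(w):=[1,w,\dots,w^{N-1}]^\top$, and define

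$$\Sigma_m:=\text{closure of }\Big\{\sum_{j=1}^m c_j\boldsymbol a(w_j):\ c_j,w_j\in\mathbb C\Big\}.$$

Streams of $m$ Diracs correspond to nodes on the unit circle. The set $\Sigma_m$ is invariant under complex scaling, and $\Sigma_m+\Sigma_k\subset\Sigma_{m+k}$.

Let $T_P(\boldsymbol x)$ be the $(N-P)\times(P+1)$ Toeplitz matrix generated by $\boldsymbol x$. By a classical theorem on binary forms [14, Section 1.3],

$$\operatorname{rank}T_P(\boldsymbol x)\leq m\iff \boldsymbol x\in\Sigma_m,\qquad m\leq P\leq M .$$

The feasible set of the implicit genFRI problem therefore depends on the rank bound only, and not on $P$.

### B. Captured Energy

For $\boldsymbol u\in\mathbb C^N$ and $m\geq1$, define the norm

$$\|\boldsymbol u\|_{(m)}:=\max\{|\langle \boldsymbol u,\boldsymbol v\rangle|:\ \boldsymbol v\in\Sigma_m,\ \|\boldsymbol v\|_2=1\}.$$

Let $\Pi_m(\boldsymbol u)$ be the set of points of $\Sigma_m$ nearest to $\boldsymbol u$. This is the proximal operator of [3] without the energy constraint. By scale invariance, every $\boldsymbol x\in\Pi_m(\boldsymbol u)$ satisfies $\langle\boldsymbol u-\boldsymbol x,\boldsymbol x\rangle=0$ and $\|\boldsymbol x\|_2=\|\boldsymbol u\|_{(m)}$. Hence $\|\boldsymbol u\|_{(m)}^2$ is the energy captured by the best fit with $m$ exponentials.

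### C. Rational Representation

Let $\mathbb U_N$ be the set of $N$-th roots of unity. For a function $f$ defined on $\mathbb U_N$, write $\|f\|^2:=\sum_{\zeta\in\mathbb U_N}|f(\zeta)|^2$. The transform

$$(\mathcal F\boldsymbol x)(\zeta):=\frac1{\sqrt N}\sum_{l=0}^{N-1}x_l\,\zeta^{-l-1}$$

is unitary, and for $w\notin\mathbb U_N$ it gives

$$(\mathcal F\boldsymbol a(w))(\zeta)=\frac{1-w^N}{\sqrt N}\cdot\frac1{\zeta-w}.$$

We identify vectors with their transforms. Then $\Sigma_m$ is the closure of the set of sums of $m$ simple fractions, sampled on $\mathbb U_N$. Splitting multiple poles gives the following fact.

*Fact 1:* A rational function which vanishes at infinity and has at most $m$ poles, counted with multiplicity and lying outside $\mathbb U_N$, belongs to $\Sigma_m$.

## III. A Law of Diminishing Returns

Our main result is the following counterpart of (1).

*Theorem 1 (Diminishing Returns):* There is an absolute constant $C_0$ with the following property. Let $1\leq k<m$ and assume that

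$$\varepsilon(m,k):=C_0\,\frac{k+\log m}{m}\leq1 .$$

Then, for every $N$ and every $\boldsymbol u\in\mathbb C^N$,

$$\|\boldsymbol u\|_{(m)}^2\leq\big(1+\varepsilon(m,k)\big)\,\|\boldsymbol u\|_{(m-k)}^2 . \tag{2}$$

*Proof:* See Appendix A. ■

The proof has two stages. First, a small random change of denominator turns a rational function into a sum of simple fractions whose norms are only polynomially large in $m$. The poles may move far, while the samples barely change. Second, we find many disjoint annuli which each contain many poles. Suppressing one annulus with a rational filter adds $O(\log m)$ poles and makes those in the annulus negligible. Since the annuli are disjoint, a typical one carries little energy.

In dual form, Theorem 1 says that exponentials can be removed without bias and with small variance.

*Corollary 1 (Unbiased Pruning):* Under the assumptions of Theorem 1, let $\boldsymbol x\in\Sigma_m$. There is a random vector $\boldsymbol X$, taking finitely many values in $\Sigma_{m-k}$, such that

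$$\mathbb E\boldsymbol X=\boldsymbol x,\qquad \mathbb E\|\boldsymbol X-\boldsymbol x\|_2^2=\varepsilon(m,k)\|\boldsymbol x\|_2^2 .$$

In particular, $\operatorname{dist}(\boldsymbol x,\Sigma_{m-k})^2\leq\varepsilon(m,k)\|\boldsymbol x\|_2^2$.

*Proof:* Write $\varepsilon=\varepsilon(m,k)$. The convex hull $\mathcal C$ of the unit vectors of $\Sigma_{m-k}$ is compact, and its support function is $\|\cdot\|_{(m-k)}$. By (2),

$$\Re\langle\boldsymbol u,\boldsymbol x\rangle\leq\sqrt{1+\varepsilon}\,\|\boldsymbol x\|_2\|\boldsymbol u\|_{(m-k)}\qquad\text{for all }\boldsymbol u .$$

The separation theorem gives $\boldsymbol x\in\sqrt{1+\varepsilon}\,\|\boldsymbol x\|_2\,\mathcal C$. So $\boldsymbol x$ is the mean of a finitely valued $\boldsymbol X\in\Sigma_{m-k}$ with $\|\boldsymbol X\|_2^2=(1+\varepsilon)\|\boldsymbol x\|_2^2$, and the variance formula follows. ■

*Remark (Model Reduction):* Since $C_0$ does not depend on $N$, the distance bound extends to infinite impulse responses. Apply it to longer and longer truncations, and take a coordinatewise limit along a subsequence. The Hankel minors of size $m-k+1$ of the limit vanish. By Kronecker's theorem, every stable scalar system of order $m$ is thus within relative squared $H_2$ error $\varepsilon(m,k)$ of a stable complex system of order at most $m-k$. Lower bounds for this problem are studied in [15].

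## IV. Optimisation With a Rank Budget

### A. Global Convergence of PGD

Let $\boldsymbol G\in\mathbb C^{L\times N}$, $\boldsymbol y\in\mathbb C^L$ and $F(\boldsymbol x):=\|\boldsymbol G\boldsymbol x-\boldsymbol y\|_2^2$, so that $\nabla F(\boldsymbol x)=2\boldsymbol G^H(\boldsymbol G\boldsymbol x-\boldsymbol y)$. We run the exact PGD of [3] with the rank bound $K$ replaced by a *budget* $R\geq K$:

$$\boldsymbol x_{t+1}\in\Pi_R\big(\boldsymbol x_t-\tau\nabla F(\boldsymbol x_t)\big),\qquad \boldsymbol x_0\in\Sigma_R . \tag{3}$$

We assume that, for some $0<\alpha\leq\beta$,

$$\alpha\|\boldsymbol v\|_2^2\leq2\|\boldsymbol G\boldsymbol v\|_2^2\leq\beta\|\boldsymbol v\|_2^2,\qquad\forall\boldsymbol v\in\Sigma_{2R}. \tag{4}$$

For injective $\boldsymbol G$, one may take twice the extreme eigenvalues of $\boldsymbol G^H\boldsymbol G$, as in [3]. Condition (4) can also hold when $L<N$.

*Theorem 2 (Global Convergence of PGD):* There is an absolute constant $C_1$ with the following property. Assume (4), let $0<\tau\leq1/\beta$, and set $\kappa:=1/(\alpha\tau)$. If

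$$R\geq C_1\kappa^2(K+\log\kappa), \tag{5}$$

then, for all data $\boldsymbol y$, every sequence (3) and every $\boldsymbol x_\star\in\Sigma_K$,

$$F(\boldsymbol x_t)-F(\boldsymbol x_\star)\leq\Big(1-\frac1{2\kappa}\Big)^t\big(F(\boldsymbol x_0)-F(\boldsymbol x_\star)\big). \tag{6}$$

*Proof:* See Appendix B. ■

For $\tau=1/\beta$, the number $\kappa=\beta/\alpha$ is the restricted condition number. The point $\boldsymbol x_\star$ may be a global minimiser of the rank-$K$ problem. Every fixed point of (3) therefore fits the data at least as well as every stream of $K$ Diracs. This yields a recovery guarantee.

*Corollary 2 (Recovery Without Separation):* Under the assumptions of Theorem 2, let $\boldsymbol y=\boldsymbol G\boldsymbol x_\star+\boldsymbol n$ with $\boldsymbol x_\star\in\Sigma_K$. Then

$$\|\boldsymbol x_t-\boldsymbol x_\star\|_2\leq\frac4\alpha\|\boldsymbol G^H\boldsymbol n\|_{(R+K)}+\sqrt{\frac{2F(\boldsymbol x_0)}{\alpha}}\Big(1-\frac1{2\kappa}\Big)^{t/2}.$$

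*Proof:* See Appendix B. ■

For noiseless data, the iterates thus converge linearly to the true coefficients. In noise, the error depends only on the part of $\boldsymbol G^H\boldsymbol n$ that $R+K$ exponentials can fit.

### B. Expansiveness of the Proximal Step

For a general non convex set, projection can double the distance to a point of the set. A rank budget brings this factor close to one for Dirac streams, however large the perturbation.

*Proposition 1 (Almost Non-Expansive Projection):* Let $R>K$ and assume that $\varepsilon:=\varepsilon(R+K,2K)<1$. For all $\boldsymbol u\in\mathbb C^N$, $\boldsymbol x\in\Pi_R(\boldsymbol u)$ and $\boldsymbol x_\star\in\Sigma_K$,

$$\|\boldsymbol x-\boldsymbol x_\star\|_2\leq\frac{\|\boldsymbol u-\boldsymbol x_\star\|_2}{1-\sqrt\varepsilon}.$$

*Proof:* See Appendix B. ■

*Remark (Scope):* Like Theorems 1 and 2 of [3], these results concern the exact proximal step. They do not cover its Cadzow approximation, and they do not provide a fast way to compute it. They are informative when the bandwidth is large compared with the right-hand side of (5). The constants $C_0$ and $C_1$ are large, and we have not tried to optimise them.

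## V. Lower Bounds

The term $k/m$ in Theorem 1 is unavoidable.

*Proposition 2 (Sharpness of Theorem 1):* Let $1\leq k<m$ and $N\geq2m-1$. There is a nonzero $\boldsymbol u$ with $\|\boldsymbol u\|_{(m)}^2\geq\frac m{m-k}\|\boldsymbol u\|_{(m-k)}^2$.

*Proof:* Let $\boldsymbol u$ be the unit impulse at index $m-1$. It is a limit of divided differences of $\boldsymbol a(w)$ at $m$ nodes tending to $0$, so $\boldsymbol u\in\Sigma_m$. The matrix $[u_{i+j}]_{0\leq i,j<m}$ is a permutation matrix. For $\boldsymbol x\in\Sigma_{m-k}$, the corresponding matrix has rank at most $m-k$. Each coefficient occurs at most $m$ times in it, so the Eckart–Young theorem gives $m\|\boldsymbol u-\boldsymbol x\|_2^2\geq k$. Hence $\|\boldsymbol u\|^2_{(m-k)}\leq1-k/m$. ■

The quadratic dependence on $\kappa$ in (5) is also unavoidable, even without noise.

*Theorem 3 (Necessary Budget):* Let $\kappa>1$ and $K\leq R<K(\kappa-1)^2/4$. For every sufficiently large $N$, there are

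- a matrix $\boldsymbol G\in\mathbb C^{N\times N}$ with $\lambda_{\max}(\boldsymbol G^H\boldsymbol G)=1$ and $\lambda_{\min}(\boldsymbol G^H\boldsymbol G)\geq1/\kappa$,
- a stream of $K$ Diracs with Fourier coefficients $\boldsymbol x_\star$,
- a point $\boldsymbol x\in\Sigma_R$ with $\|\boldsymbol x-\boldsymbol x_\star\|_2>\|\boldsymbol x_\star\|_2$,

such that, for $\boldsymbol y=\boldsymbol G\boldsymbol x_\star$, the point $\boldsymbol x$ is a fixed point of (3) for every $0<\tau\leq1/\beta=1/2$.

*Proof:* See Appendix C. ■

With the choice $R=K$ made in [3], PGD can therefore fail as soon as $\kappa>3$. Theorems 2 and 3 together show that the worst-case budget is $\Theta(\kappa^2K)$ whenever $K\geq\log\kappa$. The threshold in Theorem 3 is the one found by Zhang [16] for the Burer–Monteiro factorisation. Our construction adapts the worst cases of [12], [16] to exponentials.

## VI. Conclusion

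Sums of exponentials cannot be split into sorted orthogonal components, but they obey nearly the same law of diminishing returns as singular values. As a consequence, the exact PGD method for implicit genFRI is globally reliable for every restricted condition number, at the price of a rank budget which depends neither on the bandwidth nor on the positions or amplitudes of the Diracs.

Two questions remain. We do not know whether the term $\log m$ in Theorem 1 can be removed, so the budget is determined only up to a factor $\log\kappa$ when $K<\log\kappa$. It would also be useful to find a fast approximate proximal step which retains (6).

## Appendix A
## Proof of Theorem 1

Throughout, $m\geq2$, and $C$ denotes an absolute constant which may change between occurrences. We call $r=p/h$ *generic* if $\|r\|=1$, $\deg p<m$ and $h(z)=\prod_{j=1}^m(z-z_j)$, where the $z_j$ are distinct, nonzero and off the unit circle. Generic functions are dense in the unit sphere of $\Sigma_m$.

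To a generic $r$ we attach three polynomials of degree at most $m$:

$$p_1:=p,\quad p_2:=\prod_{|z_j|<1}(1-\bar z_jz)\prod_{|z_j|>1}(z-z_j),\quad p_3:=\prod_{|z_j|<1}(z-z_j)\prod_{|z_j|>1}(1-\bar z_jz).$$

On the unit circle, $|p_2|=|p_3|=|h|$. On $\mathbb U_N$, we have $|r|\leq\|r\|=1$. Hence

$$|p_i|\leq|h|\quad\text{on }\mathbb U_N,\qquad i=1,2,3. \tag{A.1}$$

We need four lemmas. The first is a discrete inequality of Bernstein–Walsh type. It is what removes the dependence on $N$. Write $d(w):=\operatorname{dist}(w,\mathbb U_N)$.

*Lemma A.1 (Growth Away From the Grid):* For generic $r$ and $w\notin\mathbb U_N$,

$$|p(w)|\;d(w)\,\Big\|\frac1{\cdot-w}\Big\|\leq Cm^{3/2}\max_i|p_i(w)| .$$

*Proof:* Let $\delta:=1-\min(|w|,1/|w|)$. We first show that

$$\sum_{\zeta\in\mathbb U_N}\frac{d(w)^2}{|\zeta-w|^2}\leq C(1+N\delta). \tag{A.2}$$

This is clear for $w=0$. Both sides are invariant under $w\mapsto1/\bar w$, so assume $0<|w|\leq1$. Then $d(w)\leq\delta+\pi/N$ and $|\zeta-w|\geq\frac12\big|\zeta-w/|w|\big|$. On each half circle starting from $w/|w|$, number the grid points $l=0,1,\dots$ in order. Point $l$ is at distance at least $2l/N$ from $w$. The sum is therefore at most

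$$2+2\sum_{l\geq1}\min\Big(1,\frac{N^2d(w)^2}{4l^2}\Big)\leq2+2Nd(w),$$

which proves (A.2).

If $N\delta\leq4m^3$, the lemma follows from (A.2) with $i=1$. Assume now that $N\delta>4m^3$. By (A.2), it suffices to prove

$$\sqrt{N\delta}\,|p(w)|\leq e^4\max\big(|p_2(w)|,|p_3(w)|\big). \tag{A.3}$$

Suppose that $|w|<1$. Write $p_2=c\prod_j(1-v_jz)$, where $v_j=\bar z_j$ if $|z_j|<1$ and $v_j=1/z_j$ otherwise. Thus $|v_j|<1$. Put $q:=\lfloor N/m\rfloor$ and $\rho:=1-\delta/m$, so that $\rho^q\leq e^{-N\delta/(2m^2)}\leq e^{-2m}$. Define

$$E(z):=\prod_{j=1}^m\frac{1-v_jz}{1-\rho v_jz}\,\big(1-(\rho v_jz)^q\big).$$

For $|v|\leq1$,

$$\Big|\frac{1-v}{1-\rho v}\Big|=\frac1{1+\rho}\Big|1+\frac{\rho-v}{1-\rho v}\Big|\leq\frac2{1+\rho}\leq1+\frac1m .$$

Hence $|E|\leq e(1+e^{-2m})^m\leq e^2$ on the unit circle. At the point $w$ we have $|1-v_jw|\geq\delta$, and so $|1-\rho v_jw|\leq(1+1/m)|1-v_jw|$. Hence $|E(w)|\geq e^{-1}(1-e^{-2m})^m\geq e^{-2}$.

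The function $\Phi:=Ep/p_2$ is a polynomial of degree at most $m-1+m(q-1)<N$. On $\mathbb U_N$ we have $|\Phi|=|E||r|$, so $\|\Phi\|\leq e^2$. By Parseval's identity, the coefficient vector of $\Phi$ has norm at most $e^2/\sqrt N$. The Cauchy–Schwarz inequality gives

$$|\Phi(w)|\leq\frac{e^2}{\sqrt{N(1-|w|^2)}}\leq\frac{e^2}{\sqrt{N\delta}} .$$

Dividing by $|E(w)|$ yields $\sqrt{N\delta}\,|p(w)|\leq e^4|p_2(w)|$.

If $|w|>1$, apply this bound at the point $1/w$ to the generic function $\tilde r(z):=r(1/z)/z$. Its poles are the $1/z_j$, and its polynomials satisfy $|(\tilde p/\tilde p_2)(1/w)|=|w|\,|(p/p_3)(w)|$. This completes the proof of (A.3). ■

The second lemma removes the cancellations between poles. It is in the spirit of the regularisation of non normal matrices by small random perturbations [17], [18], and of Frostman shifts of Blaschke products. Here the bound must not depend on $N$, and we obtain it from Koebe's theorem.

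*Lemma A.2 (Random Splitting of Poles):* Let $r$ be generic and $0<\eta\leq1/8$. Let $\xi_1,\xi_2,\xi_3$ be independent and uniform in the disc $\{|\xi|\leq\eta\}$, and set

$$h_\xi:=h-\sum_{i=1}^3\xi_ip_i,\qquad r_\xi:=p/h_\xi .$$

On $\mathbb U_N$, we have $\mathbb Er_\xi=r$ and $|r_\xi-r|\leq5\eta|r|$. Almost surely, $h_\xi$ has $m$ distinct roots $w_j\notin\mathbb U_N$, so that $r_\xi=\sum_jg_j$ with $g_j(z)=c_j/(z-w_j)$. Moreover,

$$\mathbb E\sum_{j=1}^m\|g_j\|\leq Cm^3/\eta .$$

*Proof:* We have $r_\xi=r/(1-\ell)$ with $\ell:=\sum_i\xi_ip_i/h$. By (A.1), $|\ell|\leq3\eta$ on $\mathbb U_N$, which gives the bound on $|r_\xi-r|$. By rotation invariance, all positive powers of $\ell(\zeta)$ have mean zero. Summing the geometric series gives $\mathbb Er_\xi=r$.

Let $\Delta(\xi)$ be the coefficient of $z^m$ in $h_\xi$, multiplied by the discriminant of $h_\xi$. This is a polynomial in $\xi$ of degree at most $2m-1$, and $\Delta(0)\neq0$. So $\Delta(\xi)\neq0$ almost surely. In that case $h_\xi$ has $m$ distinct roots, and $c_j=p(w_j)/h_\xi'(w_j)$.

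Let $\varrho_i\in(0,\eta]$ be the largest radius such that $\Delta$ stays nonzero when $\xi_i$ alone is replaced by $\xi_i+\lambda$ with $|\lambda|<\varrho_i$. For almost all values of the other two coordinates, $\Delta$ has at most $2m-1$ zeros in $\xi_i$. Thus $\mathbb P(\varrho_i<\varrho)\leq2m\varrho^2/\eta^2$ for all $\varrho>0$, the bound being trivial for $\varrho>\eta$. Integrating gives

$$\mathbb E[1/\varrho_i]\leq2\sqrt{2m}/\eta . \tag{A.4}$$

We claim that, for all $i$ and $j$,

$$\Big|\frac{p_i(w_j)}{h_\xi'(w_j)}\Big|\leq\frac{4\,d(w_j)}{\varrho_i}. \tag{A.5}$$

We may assume $p_i(w_j)\neq0$. For $|\lambda|<\varrho_i$, the polynomial $h_\xi-\lambda p_i$ has degree $m$ and simple roots. The root $w_j$ therefore extends to a holomorphic function $w_j(\lambda)$ on this disc, with $w_j'(0)=p_i(w_j)/h_\xi'(w_j)$.

The rational function $h_\xi/p_i$ maps $w_j(\lambda)$ to $\lambda$. This holds near $0$, and hence on the whole disc by the identity theorem. So $w_j(\cdot)$ is injective. It also omits $\mathbb U_N$, where $|h_\xi-\lambda p_i|\geq(1-4\eta)|h|>0$. By Koebe's one-quarter theorem, its image contains the open disc of centre $w_j$ and radius $\varrho_i|w_j'(0)|/4$. This radius is thus at most $d(w_j)$, which is (A.5).

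Lemma A.1 and (A.5) now give

$$\|g_j\|=\frac{|p(w_j)|}{|h_\xi'(w_j)|}\Big\|\frac1{\cdot-w_j}\Big\|\leq Cm^{3/2}\sum_{i=1}^3\frac1{\varrho_i}.$$

Summing over $j$ and using (A.4) concludes the proof. ■

The third lemma is the planar case of a theorem of Grigor'yan, Netrusov and Yau, which develops a method of Korevaar [19]. An *annulus* is a set $A=\{z:\rho_1\leq|z-a|<\rho_2\}$ with $0\leq\rho_1<\rho_2<\infty$. Its *double* is $2A:=\{z:\rho_1/2\leq|z-a|<2\rho_2\}$.

*Lemma A.3 (Disjoint Annuli):* There is an absolute constant $c_0\in(0,1]$ such that, for every finite non-atomic Borel measure $\nu$ on $\mathbb C$ and every integer $n\geq1$, there are annuli $A_1,\dots,A_n$ with pairwise disjoint doubles and $\nu(A_i)\geq c_0\nu(\mathbb C)/n$.

*Proof:* See [20, Theorem 1.1]. ■

The last lemma turns these annuli into rational filters of Butterworth type.

*Lemma A.4 (Rational Filters):* Let $w_1,\dots,w_m\in\mathbb C$ be distinct. Let $n\leq m$ and $s$ be positive integers with $\sigma:=0.85^s\leq1/m$. There are sets $J_1,\dots,J_n\subset\{1,\dots,m\}$ with $|J_i|\geq c_0m/n-1$, and rational functions $\chi_1,\dots,\chi_n$, such that:

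1. each $\chi_i$ vanishes at infinity and has at most $2s$ poles;
2. $\sum_i|\chi_i|^2\leq C$ on the unit circle;
3. for $j\in J_i$, we have $|\chi_i(w_j)-1|\leq4\sigma$ and $|\chi_l(w_j)|\leq4\sigma$ for all $l\neq i$.

*Proof:* We first construct a filter for a disc. Given $a\in\mathbb C$ and $\rho>0$, let

$$\phi_{a,\rho}(z):=\frac1{1-\big((z-a)/b\big)^s},\qquad 1.3\rho\leq|b|\leq1.5\rho ,$$

where $b\in\mathbb C$ is still to be chosen. Since $\sigma\leq1/2$,

$$|\phi_{a,\rho}-1|\leq2\sigma\ \text{ for }|z-a|\leq1.1\rho,\qquad|\phi_{a,\rho}|\leq2\sigma\ \text{ for }|z-a|\geq1.8\rho. \tag{A.6}$$

We choose $b$ so that $\phi_{a,\rho}$ is bounded on the unit circle. The part of the circle where $\rho\leq|z-a|\leq2\rho$ consists of at most two arcs. Their total length is at most $4\pi\rho$, because they lie on the boundary of a convex subset of a disc of radius $2\rho$.

Map these arcs by $z\mapsto s\log(z-a)$ into the cylinder $\mathbb C/2\pi\mathrm i\mathbb Z$. The images have total length at most $4\pi s$, so their $0.03$-neighbourhood has area at most $0.24\pi s+2\pi(0.03)^2<0.77s$. The admissible values of $s\log b$ fill a band of area $2\pi s\log(15/13)>0.89s$. We can thus pick $s\log b$ outside this neighbourhood.

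On the rest of the circle, the real parts of $s\log(z-a)$ and $s\log b$ differ by at least $\log1.3$. Hence $s\log((z-a)/b)$ stays at distance at least $0.03$ from $2\pi\mathrm i\mathbb Z$, and $|\phi_{a,\rho}|\leq C$ on the whole circle.

Next, let $D$ be the minimal distance between the $w_j$. Let $\nu$ spread a unit mass uniformly over each disc of centre $w_j$ and radius $D/100$, and apply Lemma A.3. For $A_i=\{\rho_1\leq|z-a|<\rho_2\}$, set

$$J_i:=\{j:\ 0.9\rho_1\leq|w_j-a|\leq1.1\rho_2\},\qquad\chi_i:=\phi_{a,\rho_2}-\phi_{a,\rho_1/2},$$

with $\phi_{a,0}:=0$. Property 1 is clear.

The annulus $A_i$ meets at least $c_0m/n$ of the small discs. At most one $w_j$ satisfies $|w_j-a|<D/2$. For every other $w_j$, the ratio $|z-a|/|w_j-a|$ lies in $[0.98,1.02]$ throughout its disc, so $j\in J_i$ if that disc meets $A_i$. Hence $|J_i|\geq c_0m/n-1$.

By (A.6), $|\chi_i(w_j)-1|\leq4\sigma$ for $j\in J_i$, and $|\chi_i|\leq4\sigma$ outside $2A_i$. Property 3 follows, since $w_j\in2A_i$ for $j\in J_i$ and the doubles are disjoint. Finally, each point of the circle lies in at most one double, so $\sum_i|\chi_i|^2\leq C+16n\sigma^2$ there. This gives Property 2. ■

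We can now prove Theorem 1. Set $\eta:=1/(8m)$ and $s:=\lceil31\log m\rceil$, so that $\sigma=0.85^s\leq m^{-5}$. Let

$$n:=\Big\lfloor\frac{c_0m}{k+4s+1}\Big\rfloor .$$

If $C_0$ is large enough, the assumption $\varepsilon(m,k)\leq1$ implies $n\geq2$. Then $1/n\leq C(k+\log m)/m$, with $C$ independent of $C_0$.

Normalise $\boldsymbol u$ so that $\|\boldsymbol u\|_{(m-k)}=1$, and let $r$ be generic. Fix a value of $\xi$ for which $r_\xi=\sum_jg_j$ as in Lemma A.2, and put $\Lambda:=\sum_j\|g_j\|$. Apply Lemma A.4 to the points $w_j$. By the choice of $n$, each $J_i$ has at least $k+4s$ elements.

For $i\neq l$, define

$$\psi_{il}:=1-\chi_i+\chi_l,\qquad Y_{il}:=\psi_{il}\,r_\xi-\sum_{j\in J_i}\psi_{il}(w_j)\,g_j .$$

The subtracted terms are the principal parts of $\psi_{il}r_\xi$ at the points $w_j$, $j\in J_i$. Thus $Y_{il}$ vanishes at infinity and has at most $m+4s-|J_i|\leq m-k$ poles, none of them in $\mathbb U_N$. By Fact 1, $Y_{il}\in\Sigma_{m-k}$.

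Each $g_j$ also lies in $\Sigma_{m-k}$, and $|\psi_{il}(w_j)|\leq8\sigma$ for $j\in J_i$. Therefore

$$|\langle\boldsymbol u,\psi_{il}r_\xi\rangle|\leq\|Y_{il}\|+8\sigma\Lambda\leq\|\psi_{il}r_\xi\|+16\sigma\Lambda . \tag{A.7}$$

We average over the ordered pairs $i\neq l$. By symmetry, the average of $\psi_{il}$ is exactly $1$. On the unit circle, the average of $|\psi_{il}|^2$ is thus $1$ plus the average of $|\chi_i-\chi_l|^2$. By Property 2, this is at most $1+C/n$. Averaging (A.7) and using the Cauchy–Schwarz inequality gives

$$|\langle\boldsymbol u,r_\xi\rangle|\leq\sqrt{1+C/n}\,\|r_\xi\|+16\sigma\Lambda .$$

This inequality no longer involves the filters, and it holds for almost every $\xi$. Taking expectations and using Lemma A.2, we obtain

$$|\langle\boldsymbol u,r\rangle|\leq\sqrt{1+C/n}\,\Big(1+\frac1m\Big)+Cm^{-5}m^4\leq1+C\,\frac{k+\log m}m .$$

Generic functions are dense in the unit sphere of $\Sigma_m$, so the same bound holds for $\|\boldsymbol u\|_{(m)}$. Squaring it, and taking $C_0$ large enough, proves (2). ■

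## Appendix B
## Proofs of Theorem 2, Corollary 2 and Proposition 1

The descent argument follows the pattern of [11], [12], with Corollary 1 in place of sorting. Its key point is that, on average, one can move straight towards $\boldsymbol x_\star$ without leaving $\Sigma_R$.

*Lemma B.1 (Feasible Random Step):* Let $R>K$ and $\varepsilon:=\varepsilon(R+K,2K)\leq1$. Let $\boldsymbol x\in\Sigma_R$, $\boldsymbol x_\star\in\Sigma_K$, $\boldsymbol d:=\boldsymbol x-\boldsymbol x_\star$ and $\gamma\in[0,1]$. There is a finitely valued random vector $\boldsymbol V\in\Sigma_R$ with

$$\mathbb E(\boldsymbol V-\boldsymbol x)=-\gamma\boldsymbol d,\qquad\mathbb E\|\boldsymbol V-\boldsymbol x\|_2^2\leq(\gamma^2+\varepsilon)\|\boldsymbol d\|_2^2 .$$

*Proof:* Corollary 1, applied to $\boldsymbol d\in\Sigma_{R+K}$, gives $\boldsymbol X\in\Sigma_{R-K}$ with mean $\boldsymbol d$ and variance $\varepsilon\|\boldsymbol d\|_2^2$. Take $\boldsymbol V:=\boldsymbol x_\star+(1-\gamma)\boldsymbol X$. ■

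*Proof of Theorem 2:* Note that $\kappa\geq1$. The inequality $\log m\leq\log a+m/a$, with $m=R+K$ and $a=8C_0\kappa^2$, gives

$$\varepsilon:=\varepsilon(R+K,2K)\leq\frac1{8\kappa^2}+C_0\,\frac{2K+\log(8C_0\kappa^2)}R .$$

If $C_1$ is large enough, (5) therefore implies $R>K$ and $\varepsilon\leq1/(4\kappa^2)$.

For all $\boldsymbol x$ and $\boldsymbol v$, we have the identity

$$F(\boldsymbol x+\boldsymbol v)=F(\boldsymbol x)+\Re\langle\nabla F(\boldsymbol x),\boldsymbol v\rangle+\|\boldsymbol G\boldsymbol v\|_2^2 . \tag{B.1}$$

By (3), $\boldsymbol x_{t+1}$ minimises over $\Sigma_R$ the function

$$Q(\boldsymbol v):=F(\boldsymbol x_t)+\Re\langle\nabla F(\boldsymbol x_t),\boldsymbol v-\boldsymbol x_t\rangle+\frac1{2\tau}\|\boldsymbol v-\boldsymbol x_t\|_2^2 .$$

Since $\tau\leq1/\beta$, (4) and (B.1) give $F\leq Q$ on $\Sigma_R$. With $\boldsymbol d:=\boldsymbol x_t-\boldsymbol x_\star$, they also give

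$$\Re\langle\nabla F(\boldsymbol x_t),\boldsymbol d\rangle\geq F(\boldsymbol x_t)-F(\boldsymbol x_\star)+\frac\alpha2\|\boldsymbol d\|_2^2 .$$

Take $\boldsymbol V$ from Lemma B.1 with $\boldsymbol x=\boldsymbol x_t$. Then

$$F(\boldsymbol x_{t+1})\leq\mathbb EQ(\boldsymbol V)\leq F(\boldsymbol x_t)-\gamma\big(F(\boldsymbol x_t)-F(\boldsymbol x_\star)\big)+\frac{\|\boldsymbol d\|_2^2}{2\tau}\Big(\gamma^2+\varepsilon-\frac\gamma\kappa\Big).$$

For $\gamma=1/(2\kappa)$, the last term is at most zero. Induction on $t$ gives (6). ■

*Proof of Corollary 2:* The vector $\boldsymbol d=\boldsymbol x_t-\boldsymbol x_\star$ lies in $\Sigma_{R+K}$. By (B.1) at $\boldsymbol x_\star$, (4) and (6),

$$\frac\alpha2\|\boldsymbol d\|_2^2-2\|\boldsymbol G^H\boldsymbol n\|_{(R+K)}\|\boldsymbol d\|_2\leq F(\boldsymbol x_t)-F(\boldsymbol x_\star)\leq\Big(1-\frac1{2\kappa}\Big)^tF(\boldsymbol x_0).$$

Solving this quadratic inequality gives the claim. ■

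*Proof of Proposition 1:* Take $\boldsymbol V$ from Lemma B.1 with $\gamma=\sqrt\varepsilon$. Since $\boldsymbol x$ is a nearest point to $\boldsymbol u$,

$$0\leq\mathbb E\|\boldsymbol u-\boldsymbol V\|_2^2-\|\boldsymbol u-\boldsymbol x\|_2^2\leq2\sqrt\varepsilon\,\Re\langle\boldsymbol u-\boldsymbol x,\boldsymbol d\rangle+2\varepsilon\|\boldsymbol d\|_2^2 .$$

Hence $\Re\langle\boldsymbol u-\boldsymbol x_\star,\boldsymbol d\rangle\geq(1-\sqrt\varepsilon)\|\boldsymbol d\|_2^2$. The Cauchy–Schwarz inequality concludes the proof. ■

## Appendix C
## Proof of Theorem 3

Fix $\theta\in(0,1)$ with $R<\theta^2K(\kappa-1)^2/4$. Let $m:=R+K$, and let $w_1,\dots,w_m$ be the $m$-th roots of unity. Set

$$\boldsymbol u_1:=\frac1{\sqrt N}\sum_{j\leq R}\boldsymbol a(w_j),\qquad\boldsymbol u_2:=\frac1{\sqrt N}\sum_{j>R}\boldsymbol a(w_j),\qquad\boldsymbol u:=\boldsymbol u_1+\theta\boldsymbol u_2 .$$

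As $N\to\infty$, we have $\|\boldsymbol u_1\|_2^2\to R$, $\|\boldsymbol u_2\|_2^2\to K$ and $\langle\boldsymbol u_1,\boldsymbol u_2\rangle\to0$. Pick $\boldsymbol x\in\Pi_R(\boldsymbol u)$ and let $\boldsymbol v:=\boldsymbol u_1-\boldsymbol x$.

We first show that $\|\boldsymbol v\|_2\to0$. Let $q$ be the largest multiple of $m$ not exceeding $N-m+1$, and define $\mathcal H\boldsymbol f:=m^{-1/2}[f_{i+j}]_{0\leq i<q,\,0\leq j<m}$. Then $\|\mathcal H\boldsymbol f\|_F^2=\sum_l\omega_l|f_l|^2$, where $0\leq\omega_l\leq1$, and $\omega_l=1$ for all but at most $3m$ indices.

The rank-one matrices $\mathcal H\boldsymbol a(w_j)$ have equal norms, and mutually orthogonal row and column spaces. Also $\operatorname{rank}\mathcal H\boldsymbol x\leq R$. The Eckart–Young theorem for $\mathcal H(\boldsymbol u_1+\boldsymbol u_2)$ gives $\|\mathcal H(\boldsymbol v+\boldsymbol u_2)\|_F\geq\|\mathcal H\boldsymbol u_2\|_F$. Since the entries of $\boldsymbol u_2$ have modulus at most $K/\sqrt N$, we deduce

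$$\|\boldsymbol v\|_2^2+2\Re\langle\boldsymbol v,\boldsymbol u_2\rangle=\|\boldsymbol v+\boldsymbol u_2\|_2^2-\|\boldsymbol u_2\|_2^2\geq-3mK^2/N .$$

On the other hand, $\|\boldsymbol u-\boldsymbol x\|_2\leq\|\boldsymbol u-\boldsymbol u_1\|_2$ reads $\|\boldsymbol v\|_2^2+2\theta\Re\langle\boldsymbol v,\boldsymbol u_2\rangle\leq0$. Together these give $(1-\theta)\|\boldsymbol v\|_2^2\leq3mK^2/N$, as required.

Now let $\boldsymbol e:=\boldsymbol u-\boldsymbol x$, which is orthogonal to $\boldsymbol x$. Let $\boldsymbol x_\star:=\lambda\boldsymbol u_2$, where $|\lambda|=\theta(\kappa+1)/2$ and the phase is chosen so that $\langle\boldsymbol e,\boldsymbol x_\star\rangle\geq0$. This is a stream of $K$ Diracs. With $\boldsymbol d:=\boldsymbol x_\star-\boldsymbol x$, the product $\langle\boldsymbol e,\boldsymbol d\rangle$ is real, and

$$\|\boldsymbol e\|_2^2\to\theta^2K,\qquad\langle\boldsymbol e,\boldsymbol d\rangle\to\theta|\lambda|K,\qquad\|\boldsymbol d\|_2^2\to|\lambda|^2K+R .$$

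In particular, $\|\boldsymbol d\|_2>\|\boldsymbol x_\star\|_2$ for large $N$. Put $c_\pm:=(1\pm1/\kappa)/2$. Then

$$\|\boldsymbol e-c_+\boldsymbol d\|_2^2-c_-^2\|\boldsymbol d\|_2^2\;\to\;\frac1\kappa\Big(R-\frac{\theta^2K(\kappa-1)^2}4\Big)<0 .$$

For large $N$, the vector $\boldsymbol d':=(\boldsymbol e-c_+\boldsymbol d)/c_-$ thus satisfies $\|\boldsymbol d'\|_2\leq\|\boldsymbol d\|_2$ and $\langle\boldsymbol d',\boldsymbol d\rangle\in\mathbb R$. A scaled Householder reflection, or a multiple of the identity, then gives a Hermitian contraction $\boldsymbol S$ on $\operatorname{span}(\boldsymbol d,\boldsymbol d')$ with $\boldsymbol S\boldsymbol d=\boldsymbol d'$. Extend it by the identity on the orthogonal complement, and set

$$\boldsymbol G:=(c_+\boldsymbol I+c_-\boldsymbol S)^{1/2}.$$

The eigenvalues of $\boldsymbol G^H\boldsymbol G$ lie in $[1/\kappa,1]$, the largest equals $1$, and $\boldsymbol G^H\boldsymbol G\boldsymbol d=\boldsymbol e$.

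For $\boldsymbol y=\boldsymbol G\boldsymbol x_\star$, we obtain $\boldsymbol x-\tau\nabla F(\boldsymbol x)=\boldsymbol x+2\tau\boldsymbol e$. When $\tau\leq1/2$, this point lies on the segment from $\boldsymbol x$ to $\boldsymbol u$. By the triangle inequality, $\boldsymbol x$ is a nearest point of $\Sigma_R$ to it, and the only one if $\tau<1/2$. Hence $\boldsymbol x$ is a fixed point of (3). ■
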